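# Waiting times for partial mutual exclusion with few bits per neighbour

Claude

*Autonomous unpublished manuscript*

**Abstract.** In partial mutual exclusion, each request of a process names a finite set of neighbours, and two processes that name each other must not be in their critical sections together. Hesselink's first-come first-served solution for infinitely many processes needs only a constant number of bits per neighbour. If processes with identifiers below $N$ start simultaneously, however, one of them may wait for about $N$ critical sections, even when nobody has more than two neighbours. We ask how much of this waiting is unavoidable. Waiting prescribed by the first-come first-served order is not counted.

Every message-driven algorithm without clocks that communicates only between neighbours, with $b$ bits per neighbour, has worst-case waiting time and failure locality $\Omega((\log N)^{2^{-13b}})$ for fixed $b$. For neighbourhoods of bounded size $d$, we give first-come first-served algorithms that achieve the exponent $2^{-\Omega(b)}$. The optimal exponent of $\log N$ is therefore $2^{-\Theta(b)}$. For failure locality, this holds once $b$ exceeds an absolute constant. For waiting time, it holds once $b$ exceeds a constant multiple of $d$.

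**Key words:** drinking philosophers; bit complexity; waiting time; failure locality; Ramsey theory

## 1 Introduction

Hesselink [11] introduced partial mutual exclusion as a version of the drinking philosophers problem [4] in which no graph is given in advance. The processes are the natural numbers. The environment may activate an idle process $p$ and give it a finite set $\mathit{nbh}.p$ of other processes, its neighbours. The process then executes an entry protocol and its critical section *CS*, and becomes idle again. We call this period a *session*. The environment may also end a session by aborting it.

A session of $p$ and a session of $q$ *conflict* if each has the other process as a neighbour. A session notifies its neighbours when it starts. Session $s$ is a *predecessor* of a conflicting session $t$ if the notification of $s$ arrived before $t$ started. There are two safety requirements.

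- *PMX*: conflicting sessions are never in *CS* together.
- *FCFS*: a session enters *CS* only after its predecessors have ended.

The algorithm of [11] uses at most six messages per neighbour, and these carry nothing but their type. It resolves simultaneous requests in favour of the lower process, which can be slow. Activate the processes $0,\dots,N-1$ at once, as a path in this order, and deliver all fork requests before any grant. Then process $N-2$ waits for $N-2$ critical sections in succession, although it has no predecessors.

Section 2.5 of [11] acknowledges that nearly simultaneous activations can hurt performance, and suggests that other algorithms would suffer likewise. This raises a question. *How long must a process wait if the communication per neighbour may not grow with the identifiers?* The identifiers cannot be transmitted. Yet they are not useless, because a process can read those of its neighbours from its set *nbh*.

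We show that the suggestion is right in a qualitative sense: without clocks, some positive power of $\log N$ is unavoidable. On the other hand, for neighbourhoods of bounded size, every positive power can be achieved.

The table gives the results for identifiers below $N$ and neighbourhoods of size at most $d$. Here $\Delta$ bounds the transit time of a message, $\Gamma$ bounds the duration of *CS*, and $k\ge1$ is a parameter. The *delay* is the waiting time beyond what *FCFS* prescribes. The *locality* is the distance over which a halted process can block a session whose predecessors have ended. Logarithms have base 2.

| | bits per neighbour | bound |
|---|---|---|
| any algorithm without clocks, $d=2$ | $b$, fixed | locality and delay$/\Delta$ are $\Omega((\log N)^{2^{-13b}})$ |
| algorithm $A_k$ | $O(k)$ | locality $O(k+d^4+(\log N)^{2^{-k}})$ |
| algorithm $B_k$ | $O(k+d)$ | delay $(d+1)^2\Gamma+O(k+d^4+(\log N)^{2^{-k}})\Delta$ |

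Neither algorithm knows $N$ or $d$, and both remain correct when these bounds do not exist. Algorithm $A_k$ is of the same kind as the one in [11]: it has a fixed finite set of message types and sends a constant number of messages per neighbour. For fixed $k$ and $d$, its delay is $N^{o(1)}(\Gamma+\Delta)$. We do not prove a polylogarithmic delay for $A_k$.

### 1.1 Sketch of a solution

The algorithms have three layers. The outer protocol finds the predecessors of a session. It also finds its *rivals*, the sessions whose notifications crossed its own. The rival relation is a graph on sessions, and this graph does not change over time.

The middle protocol colours the edges of this graph. Initially, the colour of an edge is the highest bit position in which the two identifiers differ. This gives about $\log N$ colours at no cost. We then give a round of communication that roughly takes the square root of the number of colours. It sends 13 bits over each edge in each direction, whatever the degrees are. The round is repeated $k$ times. The inner protocol uses the colours to arbitrate between rivals.

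For the lower bound, we let a process talk to itself: what it sends to its higher neighbour is handed back as coming from its lower neighbour, and conversely. There are only $2^{O(b)}$ such conversations. Ramsey theory gives a long path of processes that all hold the same conversation. On this path they all fall silent outside *CS*, and only a message from one of the ends can wake them.

### 1.2 Restrictions and measures

We keep two restrictions of [11]. A process $p$ sends messages to $q$ (CR), and keeps information about $q$ (MR), only if $q\in\mathit{nbh}.p$ or $p\in\mathit{nbh}.q$ holds, or held at most $O(\Delta)$ ago. We add a bit restriction. Messages are nonempty bit strings, and an algorithm *uses $b$ bits per neighbour* if it satisfies:

(BR) When $p$ and $q$ together have started $n$ sessions with the other as a neighbour, at most $nb$ bits have been sent between them.

An *$(N,d)$-execution* is one in which all activated processes are below $N$ and all sets *nbh* have at most $d$ elements. We take $N,d\ge2$.

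For time bounds, we assume that every message is received within $\Delta$, that *CS* lasts at most $\Gamma$, and that the other enabled steps of a process are taken at once. The *delay* of a session is measured from its start, or from the end of its last predecessor if this is later, until it enters *CS* or is aborted. Predecessors must be discounted, because *FCFS* alone can create arbitrarily long queues [12, Section 2.5.3].

A process is *fair* if it eventually takes every step that stays enabled, completes its critical sections, and receives all messages sent to it by fair processes. The environment is never obliged to act.

Call two sessions adjacent if they conflict and overlap in time. A session is *$R$-supported* if, for every session within distance $R$ of it, the process of that session and all its neighbours are fair. The *locality* is the least $R$ such that every $R$-supported session whose predecessors all end, itself ends. This adapts the failure locality of [5] to *FCFS*.

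### 1.3 Overview and verification

Section 2 presents the algorithms, and Section 3 proves their safety. Section 4 proves liveness and the upper bounds. Section 5 proves the lower bound, and can be read independently of Sections 2–4, apart from its final corollary. Section 6 contains conclusions. In contrast to [11], the proofs have not been checked with a proof assistant.

### 1.4 Related research

The closest work is [11]. Its successor [12] treats resource allocation and also breaks ties by identifier. Chandy and Misra [4] use messages of constant size on a fixed graph, where waiting chains can be as long as the graph allows. Lynch [15] and Choy and Singh [5] obtain waiting times independent of the network size, starting from a given colouring. In our setting no colouring is given.

Awerbuch and Saks [3] and Attiya, Kogan and Welch [2] allow changing conflict graphs. Their response times are polynomial in $d$ and in $\log N$ or $\log^*N$, respectively. Tsay and Bagrodia [19] achieve failure locality two. With unrestricted communication, the dependence on $N$ can thus be smaller than ours. Theorem 5 shows that neither a $\log^*N$ dependence nor constant locality is possible in our setting under (BR). The algorithm of [7] has messages of constant size, but it is randomized and repeats its competition an unbounded number of times.

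We know of no earlier algorithm satisfying (BR) whose delay is sublinear in $N$. The only earlier lower bound we know for the dependence on $N$ is Linial's $\Omega(\log^*N)$ for colouring [13]. The bit complexity bounds of [8] concern processes that do not know their neighbours' identifiers.

Several ingredients are borrowed.

- The outer protocol is a variant of Ricart and Agrawala's [18]. A crossing request serves as a reply, as in [14].
- Colouring by a differing bit goes back to Cole and Vishkin [6]. The labels in $B_k$ are a colour reduction in the style of [13].
- Our 13-bit round combines expanding lists with intersecting majorities, an idea that Upfal and Wigderson [20] used to simulate shared memory. Expanders also occur in recent work on distributed colouring [10].
- The inner protocol of $A_k$ takes forks in the order of their colours [15], using the fork rule of [11] within each colour. That of $B_k$ uses the synchronous doorway of [5].
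- The lower bound combines a symmetry argument [1] with Ramsey theory, as was done for leader election in [9]. The Ramsey bound we need is due to Moshkovitz and Shapira [16].

### 1.5 Messages and channels

As in [11], messages are neither lost nor duplicated, but they may overtake each other. We obtain first-in first-out channels by stop-and-wait. A process queues its messages for each destination, and every transmitted message is confirmed by a receipt. The next message is transmitted when this receipt is handled. No sequence numbers are needed, and empty queues are discarded.

In Sections 2–4, sending means appending to the queue. In Section 4.2 we show that every message is then received within $\delta=42\Delta$.

## 2 The Algorithms

### 2.1 A layered solution

Every process has a program counter *pc*, initially 11, and finite sets *nbh*, *ask*, *pred*, *riv*, *gone*, *got*, *away*, *held* and *grp*, initially empty. We write $v.p$ for variable $v$ of process $p$.

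Figure 1 gives the part common to $A_k$ and $B_k$. Each alternative is atomic, except that a process goes on receiving messages during the middle protocol and during *CS*.

```
environ(p):
 [] pc = 11        -> choose a finite set nbh with p ∉ nbh;
                      send notify to all of nbh; ask := nbh; pc := 12.
 [] 14 ≤ pc ≤ 16   -> finish.

forward(p):
 [] pc = 12 ∧ ask = ∅      -> pc := 13.
 [] pc = 13                -> middle protocol; pc := 14.
 [] pc = 14 ∧ pred ⊆ gone  -> pc := 15.
    (lines 15 and 16: see Figures 2 and 3)
 [] pc = 17                -> CS; finish.

receive(q, p):
 [] notify -> if q ∈ ask then move q from ask to riv
              elsif q ∈ nbh then send busy to q
              else send free to q.
 [] free   -> remove q from ask.
 [] busy   -> move q from ask to pred.
 [] done   -> if q ∈ pred ∪ riv then add q to gone.

finish:  send done to all of nbh; reset all variables; pc := 11.
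```
*Figure 1. The common code.*

The second alternative of `environ` aborts a session. It is available at all lines where a process may have to wait for a critical section.

### 2.2 The outer protocol for FCFS

Every neighbour $q$ reacts to a notification in one of three ways. The answer `free` says that $q$ has no conflicting session. The answer `busy` identifies a predecessor, whose `done` is awaited at line 14. A crossing `notify` identifies a rival.

The other two layers communicate only with rivals. *Their messages from $q$ are discarded unless $q\in\mathit{riv}\setminus\mathit{gone}$.* Accepted messages of the middle protocol are stored until they are needed.

### 2.3 The middle protocol

A session of $p$ has an *edge* for every $q\in\mathit{riv}.p$. This edge is *upward* if $p<q$, and *downward* otherwise. Its initial colour is the highest bit position in which $p$ and $q$ differ, counted from 0.

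Let *block* $j$ consist of the colours $c$ with $4^j\le c<4^{j+1}$, and let $P_j$ be the set of integers $a$ with $13\cdot2^j\le a<26\cdot2^j$. The sets $P_j$ are pairwise disjoint.

**Lemma 1.** *For $j\ge17$, the colours $c$ of block $j$ can be given lists $L(c)\subseteq P_j$ of 13 elements with the following property. For every set $X$ of at most $2^{j/2}$ colours of the block, there are pairwise disjoint 7-element sets $O(c)\subseteq L(c)$, $c\in X$.*

*Proof.* Split $P_j$ into 13 rows of size $2^j$. Let every list pick one element from every row, uniformly and independently.

Fix a set $X$ of size $m\le2^{j/2}$, and reveal its $13m$ picks one by one. Each pick repeats an earlier one with conditional probability at most $m/2^j\le2^{-j/2}$. If the lists of $X$ cover fewer than $7m$ elements, at least $6m$ picks are repetitions. This has probability at most $2^{13m}2^{-3jm}$.

There are at most $4^{(j+1)m}$ sets of size $m$, and $\sum_{m\ge1}2^{(15-j)m}\le1/3$. Hence there is a choice of lists in which every $X$ of size at most $2^{j/2}$ covers at least $7|X|$ elements. Now apply Hall's theorem to seven copies of each colour of $X$. □

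For every $j\ge17$ we fix the lexicographically first such system of lists, so that all processes can compute it. A *round* of a session consists of three actions.

1. For each block $j$, let $X_j$ be the set of colours of that block on its edges. If $j\ge17$ and $|X_j|\le2^{j/2}$, choose sets $O(c)$ for $c\in X_j$ by Lemma 1. For all other colours, let $O(c)=\emptyset$.
2. Over every edge of colour $c$, send the *offer* $O(c)$ as a mask of 13 bits.
3. Await this round's offers of all rivals. If an edge of colour $c$ brings the offer $O'$, its new colour is $2\min(O(c)\cap O')$ if the intersection is nonempty, and $2c+1$ otherwise.

The middle protocol of $A_k$ consists of $k$ rounds. That of $B_k$ consists of $k$ rounds followed by four exchanges, which give the session a *rank*.

- *Tints.* For each edge $e$, as soon as the session knows the tints of all its edges of smaller colour, it sends the set of these tints over $e$. The tint of $e$ is the least natural number that is in neither of the two sets sent over $e$.
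- *Signatures.* When it knows all its tints, the session sends its rivals the number $z=\sum_{i\in U}2^i$, where $U$ is the set of tints of its upward edges.
- *Labels.* It takes the least positive integer $m$ that divides none of the differences between $z$ and the signatures of its rivals. It sends its rivals the label $(m,\ z\bmod m)$. Labels are ordered lexicographically.
- *Ranks.* It awaits the labels of all rivals, and the ranks of those with smaller labels. Its own rank is the least natural number different from these ranks. It sends its rank to all rivals, and awaits the remaining ranks.

### 2.4 The inner protocols

In $A_k$, every edge has a fork, which rests at the higher end. A session takes its forks colour by colour, from the largest colour downward. The higher end grants a request unless it has already taken the fork. Message `done` serves both to return a fork and to answer a request that was not granted.

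```
 [] pc = 15 ∧ held = riv -> pc := 17.
 [] pc = 15 ∧ held ≠ riv ->
        grp := the members of riv \ held with the largest colour;
        send req to all q ∈ grp with p < q; pc := 16.
 [] pc = 16 ∧ (∀ q ∈ grp \ gone: if p < q then q ∈ got else q ∉ away) ->
        held := held ∪ grp; pc := 15.

 [] req from q -> if q ∉ held then add q to away; send gra to q endif.
 [] gra from q -> add q to got.
```
*Figure 2. The inner protocol of $A_k$.*

In $B_k$, a session first waits until it knows of no requesting rival. It then requests permission from all its rivals. Crossing requests are decided by rank.

```
 [] pc = 15 ∧ away ⊆ gone       -> send req to all of riv; pc := 16.
 [] pc = 16 ∧ riv ⊆ got ∪ gone  -> pc := 17.

 [] req from q -> add q to away;
        if pc ≤ 15 or q has a smaller rank than p then send gra to q endif.
 [] gra from q -> add q to got.
```
*Figure 3. The inner protocol of $B_k$.*

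### 2.5 Message complexity

We charge an answer `free` or `busy` to the session that provoked it. A neighbour that is not a rival then costs three messages.

In $A_k$, a rival costs at most $k+3$ messages: `notify`, $k$ offers, `req` or `gra`, and `done`. With the receipts, there are at most $2k+6$ messages per neighbour. Each fits in 14 bits, so $A_k$ uses $28(k+3)$ bits per neighbour.

In $B_k$, there are at most $2k+16$ messages per neighbour. In an $(N,d)$-execution, the messages of the four extra exchanges have $O(d)$ bits by Lemma 4 below. Hence $B_k$ uses $28k+O(d)$ bits per neighbour.

A process stores only its queues and data about its current neighbours. It sends only to neighbours or in reply to a message. Since queues drain in time $O(\Delta)$, both algorithms satisfy (CR) and (MR).

## 3 Verification of Safety

This section uses no assumptions on time or fairness.

### 3.1 The pairing of sessions

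Call `notify`, `free` and `busy` *handshake messages*. Let $\mathit{sent}.p.q$ count those that $p$ has sent to $q$, and let $\mathit{rcvd}.p.q$ count those that $p$ has received from $q$. We claim the invariant

*Iq0*: $\quad\mathit{sent}.p.q-\mathit{rcvd}.p.q$ equals 1 if $q\in\mathit{ask}.p$, and equals 0 otherwise.

A session ends only after *ask* has become empty. Starting and ending a session therefore preserve *Iq0*. So does the reception of `notify`, which either removes the sender from *ask* or is answered.

Suppose that $p$ receives an answer that is the $n$th handshake message from $q$. By *Iq0* at the moment of sending, it answers the $n$th handshake message from $p$. Just before its reception, we thus have $\mathit{sent}.p.q\ge n>\mathit{rcvd}.p.q$. Hence $q\in\mathit{ask}.p$, and *Iq0* is preserved.

Say that a session of $p$ has *number* $n$ at its neighbour $q$ if its notification is the $n$th handshake message from $p$ to $q$. By *Iq0*, process $p$ has received exactly $n-1$ handshake messages from $q$ when the session starts. The $n$th one removes $q$ from *ask*.

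**Lemma 2.** *Let $s$ and $t$ be conflicting sessions of $p$ and $q$, with numbers $n$ and $m$ at each other.*

*(a) If $n=m$, each process puts the other in* riv *when it receives the other's notification.*

*(b) Session $s$ is a predecessor of $t$ if and only if $n<m$. In that case, $t$ passes line 14 only after $s$ has ended.*

*Proof.* Part (a) and the equivalence in (b) follow from the preceding paragraph.

Let $n<m$. Session $t$ leaves line 12 only after receiving the $m$th handshake message from $p$. If this was sent after $s$ ended, we are done. Otherwise it was sent during $s$, after the notification, and so it is `busy`. Then $t$ puts $p$ in *pred* and awaits the next `done` from $p$. As the channel is first-in first-out, this is the `done` that ends $s$. □

Conversely, suppose that $s$ puts $q$ in *riv* or *pred*. The responsible message was sent during a conflicting session $t$ of $q$, with an equal or a smaller number, respectively. While $q\notin\mathit{gone}.p$, all further messages that $s$ receives from $q$ were sent by $t$. In particular,

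*Iq1*: $\quad$ if $q\in\mathit{gone}.p$, the corresponding rival or predecessor has ended.

Messages of $t$ that arrive after $s$ has ended do not affect the middle or inner protocol of a later session of $p$. Such a session can put $q$ in *riv* only by a notification sent after $t$ has ended.

We may therefore treat rivals as the vertices of a fixed graph, with a private channel on every edge. A session has at most one rival per neighbour. Rivals overlap in time, since each stays active until the notification of the other has arrived.

### 3.2 Invariants of the middle protocol

After any given number of rounds, we have:

*Iq2*: $\quad$ both ends of an edge assign it the same colour.

*Iq3*: $\quad$ the edges of one colour at a session are all upward or all downward.

*Iq2* holds because the initial colour and the update are symmetric in the two ends.

*Iq3* holds initially because an edge of colour $c$ at $p$ is upward precisely when bit $c$ of $p$ is 0. It is preserved because edges of different colours at a session get different new colours. Indeed, an odd new colour determines the old one, and the even new colours come from pairwise disjoint offers.

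Put $M=\max(4^{17},4d^4)$ and

$$S=\left\lceil\max\left(2M,\ 52^2(\log N)^{2^{-k}}\right)\right\rceil=O\!\left(d^4+(\log N)^{2^{-k}}\right).$$

**Lemma 3.** *In an $(N,d)$-execution, all colours after $k$ rounds are less than $S$.*

*Proof.* We show that the colours after $i$ rounds are less than $S_i=\max(2M,\,52^2(\log N)^{2^{-i}})$. The initial colours are less than $\log N$.

Consider a colour $c<S_i$. If its new colour is even, then $c$ lies in a block $j\ge17$, and the new colour is less than $52\cdot2^j\le52\sqrt c$. This is at most $S_{i+1}$, because $2M\ge52^2$.

If $c<M$, an odd new colour is less than $2M$. If $c\ge M$, its block satisfies $j\ge17$ and $4^j>d^4$, so that $2^{j/2}>d$. Both ends then offer 7 of the same 13 elements. The offers intersect, and the new colour is even. □

**Lemma 4.** *In $B_k$, rivals have different signatures, different labels and different ranks. In an $(N,d)$-execution, the tints are at most $2d-2$, the signatures are less than $2^{2d}$, the labels have $m\le2d^2+7$, and the ranks are at most $d$.*

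*Proof.* Edges of different colours at a session have different tints. By *Iq3*, no tint occurs on both an upward and a downward edge of one session. The tint of an edge therefore belongs to the set $U$ of its lower end and not to that of its higher end. So the signatures differ, and the numbers $m$ exist.

If two rivals choose the same $m$, it does not divide the difference of their signatures. Hence their labels differ. The one with the larger label avoids the rank of the other.

In an $(N,d)$-execution, a tint avoids two sets of at most $d-1$ elements, and a rank avoids at most $d$ values. This bounds the tints, signatures and ranks. Finally, $\operatorname{lcm}(1,\dots,m-1)$ divides the product of at most $d$ nonzero differences, whose absolute value is less than $2^{2d^2}$. Since $\operatorname{lcm}(1,\dots,n)\ge2^n$ for $n\ge7$ [17], we get $m\le2d^2+7$. □

### 3.3 The proof of mutual exclusion

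**Theorem 1.** *The algorithms $A_k$ and $B_k$ satisfy PMX and FCFS.*

*Proof.* Lemma 2 gives *FCFS*, and it gives *PMX* for sessions that are not rivals. Suppose that rival sessions of $p$ and $q$ are both in *CS*. By *Iq1*, neither has put the other in *gone*.

In $A_k$, let $p<q$. Since $q\in\mathit{held}.p$, process $q$ has sent `gra` to $p$. At that moment $p\notin\mathit{held}.q$, and $p$ was added to $\mathit{away}.q$. From then on, the guard of line 16 prevents $q$ from adding $p$ to *held*. So $q$ cannot have reached *CS*.

In $B_k$, let $p$ have the smaller rank. Since $q$ is in *CS*, process $p$ has sent it `gra`, necessarily while $\mathit{pc}.p\le15$. At that moment $q$ was added to $\mathit{away}.p$. So $p$ cannot have passed line 15. □

## 4 Liveness and Waiting Times

### 4.1 The results

The first result gives the two progress properties required in [11], starvation freedom and maximal concurrency. It needs no bounds on identifiers or neighbourhoods.

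**Theorem 2.** *The following hold for $A_k$ and $B_k$.*

*(a) If all processes are fair, every session ends.*

*(b) Suppose that $p$ is fair and that all messages from and to $p$ are received and handled. Then every session of $p$ ends, unless $p$ is eventually in conflict with one other process forever.*

**Theorem 3.** *In $(N,d)$-executions, $A_k$ has locality at most $\max(k,2S)$, and delay at most $(2k+2)\delta+(2d+1)^S(\Gamma+2\delta)$.*

**Theorem 4.** *In $(N,d)$-executions, $B_k$ has delay at most $(d+1)^2\Gamma+O(k+S)\Delta$.*

For fixed $k\ge1$ and $d$, we have $(2d+1)^S=N^{o(1)}$. The proofs follow the lines of the program.

### 4.2 Short queues

When a session ends, all its notifications have been received. Indeed, from each neighbour it has received either an answer or a first offer, and both are sent only after the notification has arrived.

The unreceived messages from $p$ to $q$ therefore belong to at most two sessions of $p$, apart from answers. By *Iq0*, there is at most one such answer.

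A session has at most two unreceived offers on an edge. This is because it sends offer $i+2$ only after receiving the rival's offer $i+1$, which was sent after its own offer $i$ had arrived. It sends at most eight other messages over the edge.

A new message thus has at most 20 unreceived messages before it, and possibly one pending receipt. It is received within $\Delta+20\cdot2\Delta+\Delta=\delta$.

### 4.3 Progress at lines 12, 13 and 14

If a process and its neighbours are fair, its session leaves line 12. This takes at most $2\delta$.

A rival of $s$ has started by the time the notification of $s$ reaches it. So rivals start within $\delta$ of each other, which gives:

(1) If the rivals of $s$ send certain messages at most $T$ after their own starts, then $s$ receives them at most $T+2\delta$ after its start.

By induction on $i$, an $i$-supported session completes round $i$. By (1), it does so within $(2i+2)\delta$ of its start. In $A_k$, a $k$-supported session thus reaches line 14, and this takes at most $(2k+2)\delta$.

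In $B_k$, let all processes be fair. By induction on $c$, every session learns the tints of its edges of colour less than $c$. It then computes its signature and its label. By induction on the labels, which are well-ordered, every session chooses a rank. So every session reaches line 14.

By (1), each colour, each possible label, and each of the other exchanges costs $2\delta$. In an $(N,d)$-execution there are at most $S$ colours and $O(d^4)=O(S)$ labels. Hence line 14 is reached within $O(k+S)\delta$.

At line 14, a session awaits only the `done` messages of predecessors. These arrive within $\delta$ of the end of the last predecessor.

### 4.4 Progress in the inner protocol of $A_k$

Say that a session has *cleared* $c$ if $\mathit{pc}\ge15$ and *held* contains all rivals whose edges have colour at least $c$. If *held* contains one rival of colour $c$, the session has cleared $c$.

Define $F(0)=\Gamma$ and $F(c+1)=F(c)+d\,(2F(c)+3\delta)$. Then

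$$F(c)+\tfrac32\delta=(2d+1)^c\left(\Gamma+\tfrac32\delta\right).$$

**Lemma 5.** *Let session $s$ have cleared $c$. If the processes of all sessions within distance $2c$ of $s$ are fair, then $s$ ends. In a timed $(N,d)$-execution, it ends within $F(c)$.*

*Proof.* We use induction on $c$. An abort only ends a session earlier. A session that has cleared 0 proceeds to *CS*.

Let $s$ have cleared $c+1$. If it has also cleared $c$, the induction hypothesis applies. Otherwise its current or next group consists of its edges of colour $c$. By *Iq3*, there are two cases.

*The edges are upward.* Session $s$ sends `req` over each of them. When this request arrives, the rival has ended, or grants it, or has cleared $c$. In the last case the rival ends by induction. Every member of *grp* thus enters *got* or *gone*, and $s$ clears $c$ within $F(c)+2\delta$. By induction, $s$ ends within $2F(c)+2\delta$ in total. This case needs fairness up to distance $2c+1$.

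*The edges are downward.* Session $s$ is blocked only while some member of *grp* is in $\mathit{away}\setminus\mathit{gone}$. Such a rival has sent `req` over an edge of colour $c$. It has therefore cleared $c+1$, and its edges of colour $c$ are upward. It ends by the first case, or by induction if it has already cleared $c$.

Each member of *grp* therefore lies in $\mathit{away}\setminus\mathit{gone}$ during at most one finite interval, of length at most $2F(c)+3\delta$. As *grp* is finite, $s$ clears $c$, after being blocked for at most $d(2F(c)+3\delta)$. It then ends by induction. This case needs fairness up to distance $2c+2$. □

### 4.5 Progress in the inner protocol of $B_k$

**Lemma 6.** *If all processes are fair, a session that reaches line 15 ends. In a timed $(N,d)$-execution, it ends within $(d+1)^2(\Gamma+3\delta)$.*

*Proof.* We first show by induction on $r$ that a session of rank $r$ that passes line 15 ends, and does so within $(r+1)(\Gamma+2\delta)$.

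Its requests arrive within $\delta$. When a request arrives, the rival has ended, or grants it, or has passed line 15 and has a smaller rank. In the last case the rival ends within a further $r(\Gamma+2\delta)$, by induction. Its `gra` or `done` takes another $\delta$, and *CS* takes $\Gamma$. This proves the claim.

At line 15, a session is blocked only while some rival is in $\mathit{away}\setminus\mathit{gone}$. Such a rival has passed line 15. Each rival therefore blocks it during at most one finite interval. In an $(N,d)$-execution, there are at most $d$ such intervals, each of length at most $(d+1)(\Gamma+2\delta)+\delta$. Adding the time after line 15 gives the bound. □

### 4.6 End of proofs

For Theorem 2(a), use induction on the order in which sessions start. The predecessors of a session started earlier, and hence end. By Section 4.3, the session reaches line 15 unless it is aborted. In $B_k$, it then ends by Lemma 6. In $A_k$, it has cleared every $c$ above its finitely many colours, and it ends by Lemma 5.

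For Theorem 2(b), suppose that a session $s$ of $p$ never ends and that there is no everlasting conflict. Session $s$ leaves line 12, and all its rivals and predecessors end. A rival that has ended has completed line 13, and so has sent all its messages of the middle protocol. Hence $s$ completes line 13. Eventually $\mathit{pred}\cup\mathit{riv}\subseteq\mathit{gone}$ holds permanently. Then no guard blocks $s$, a contradiction.

By Lemma 3, a session of $A_k$ has cleared $S$ when it reaches line 15. Theorem 3 thus follows from Section 4.3 and Lemma 5. Theorem 4 follows from Section 4.3 and Lemma 6. □

## 5 The Lower Bound

### 5.1 The class of algorithms

In this section, an *algorithm* consists of an arbitrary program for each process. A process reacts to its activation, to a message, and to the end of *CS* by a finite computation. During this computation it may send messages and enter *CS*. It has no clock.

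The program may depend in any way on the identifier of the process, on those of its neighbours, and on $N$. Memory is unrestricted, and the channels may be first-in first-out. We do not require *FCFS*. Any nondeterministic choices are resolved in a fixed way, so the bound concerns the worst case.

**Theorem 5.** *Let an algorithm satisfy PMX and (CR), and use $b\ge1$ bits per neighbour in $(N,2)$-executions. Put*

$$R=\tfrac13(\log N)^{2^{-13b}}-4b-3.$$

*Then, in $(N,2)$-executions, its worst-case delay is at least $R\Delta$ and its locality is at least $R$. This holds even if all sessions start before any message is received and none is aborted.*

We use the following result [16, Corollary 1].

(2) Let $Q,n\ge2$ and $N\ge2^{2n^{Q-1}}$. For every colouring of the triples of $\{0,\dots,N-1\}$ with $Q$ colours, there are $x_0<x_1<\dots<x_{n+1}$ such that the $n$ triples $\{x_{i-1},x_i,x_{i+1}\}$ have the same colour.

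### 5.2 Mirror runs

We only consider executions in which the processes of a path are each activated once, with their neighbours on the path as *nbh*. In these executions, a process sends only to its neighbours, and sends at most $2b$ bits to each. Modify the programs so that they omit any message that would violate this. The executions considered are not affected.

For $x<y<z$, the *mirror run* of $(x,y,z)$ is the following experiment on process $y$ alone. Activate $y$ with $\mathit{nbh}=\{x,z\}$, and collect the messages it sends in one queue. As long as the queue is nonempty, remove its oldest message. If this was addressed to $z$, hand it to $y$ as a message from $x$. If it was addressed to $x$, hand it to $y$ as a message from $z$. If $y$ enters *CS*, keep it there.

The run is finite, since $y$ sends at most $4b$ bits. Its *record* consists of the sequence of messages sent, each marked upward or downward, and one bit that tells whether $y$ ends in *CS*.

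Describe every bit sent by its value and by whether it continues a message, begins an upward message, or begins a downward message. With a seventh symbol for padding, this shows that there are at most $2\cdot7^{4b}\le2^{13b}$ records.

### 5.3 The proof of Theorem 5

We may assume $R>0$. Put $Q=2^{13b}$ and $n=\lfloor(\frac12\log N)^{1/Q}\rfloor$. Then

(3) $\quad n/2-4b-2\ge R>0.$

Colour every triple by its record. By (2), there is a path $x_0<\dots<x_{n+1}$ whose $n$ consecutive triples have the same record. Let $\mu_1,\dots,\mu_r$ be its messages, so that $r\le4b$.

Activate all processes of the path at time 0. Then perform $r$ phases without letting time pass. In phase $j$, every $x_i$ with $j+1\le i\le n-j$ receives $\mu_j$. It receives this message from $x_{i-1}$ if $\mu_j$ is upward, and from $x_{i+1}$ otherwise.

This is a legal execution, by induction on $j$. Each sender in phase $j$ has an index between $j$ and $n-j+1$. Before that phase, it has received exactly $\mu_1,\dots,\mu_{j-1}$, as in its own mirror run. It has therefore sent $\mu_j$. Moreover, every channel is served in the order of sending.

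Call the processes $x_{r+1},\dots,x_{n-r}$ the *core*. After phase $r$, all of them have completed their mirror runs, and no message between two of them is in transit. As they share one record, either all are in *CS* or none is. By (3), the core contains two adjacent processes. Hence *PMX* implies that none is in *CS*.

Let $x$ be a middle process of the core. Its distance $h$ from the processes outside the core satisfies

$$h\ge(n-2r)/2\ge n/2-4b\ge R+2.$$

*Delay.* Deliver all pending messages at time $\Delta$, and let every later message take exactly $\Delta$. By induction on $i$, a core process at distance $i$ from the outside receives nothing further before time $i\Delta$. It therefore takes no step before that time. In particular, $x$ does not enter *CS* before time $h\Delta$.

*Locality.* Alternatively, let the two outermost core processes halt after phase $r$, and let all other processes be fair. The processes between these two never receive another message. So the session of $x$ never ends. It has no predecessors, and it is $(h-3)$-supported, because the halted processes are at distance at least $h-1$. The locality is therefore at least $h-2\ge R$. □

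### 5.4 The optimal exponent

Fix $d\ge2$ and $b$. Consider the algorithms that use $b$ bits per neighbour in $(N,d)$-executions and satisfy *PMX*, *FCFS*, starvation freedom, (CR) and (MR).

Let $\alpha(b,d)$ be the infimum of the numbers $a$ for which one of them has delay $O((\log N)^a)(\Gamma+\Delta)$ as $N\to\infty$. Let $\beta(b,d)$ be the corresponding infimum for locality $O((\log N)^a)$.

**Corollary 6.** *There is an absolute constant $C$ such that, for all $d\ge2$,*

$$2^{-13b}\le\beta(b,d)\le2^{-b/30}\quad\text{if }b\ge C,$$

$$2^{-13b}\le\alpha(b,d)\le2^{-b/30}\quad\text{if }b\ge Cd.$$

*Proof.* The lower bounds follow from Theorem 5, with $\Gamma\le\Delta$. For the upper bounds, take $k=\lceil b/30\rceil$. For large enough $C$, Section 2.5 shows that $A_k$ uses at most $b$ bits if $b\ge C$, and that $B_k$ does so if $b\ge Cd$. Now apply Theorems 3 and 4. □

## 6 Conclusions

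With infinitely many processes, no clocks, and a bounded number of bits per neighbour, simultaneous requests must sometimes cause long waits, even on a path. The linear waiting time of the rule that the lower process goes first is nevertheless far from necessary. For bounded neighbourhoods, the optimum is a power of $\log N$ whose exponent decreases exponentially with the number of bits.

If $N$ is known and $d$ is fixed, one can take $k=\lceil\log\log\log N\rceil$. Algorithm $B_k$ then uses $O(\log\log\log N)$ bits per neighbour and has delay $O(\Gamma+\Delta\log\log\log N)$. By Theorem 5, this order of bits is necessary even for a delay polynomial in $\log\log N$.

The results are asymptotic. The constants in Lemma 1 are far too large for the rounds to help with identifiers of practical size.

One case remains open. If the number of bits per neighbour must be independent of $d$ as well as of $N$, Corollary 6 settles the locality but not the delay. For large fixed $d$, we only know that the delay then lies between a power of $\log N$ and $2^{O((\log N)^{2^{-k}})}$.

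## References

1. D. Angluin. Local and global properties in networks of processors. *STOC*, 1980.
2. H. Attiya, A. Kogan, J.L. Welch. Efficient and robust local mutual exclusion in mobile ad hoc networks. *IEEE Trans. Mobile Computing* 9, 2010.
3. B. Awerbuch, M. Saks. A dining philosophers algorithm with polynomial response time. *FOCS*, 1990.
4. K.M. Chandy, J. Misra. The drinking philosophers problem. *ACM TOPLAS* 6, 1984.
5. M. Choy, A.K. Singh. Efficient fault-tolerant algorithms for distributed resource allocation. *ACM TOPLAS* 17, 1995.
6. R. Cole, U. Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. *Information and Control* 70, 1986.
7. J.J. Daymude, A.W. Richa, C. Scheideler. Local mutual exclusion for dynamic, anonymous, bounded memory message passing systems. arXiv:2111.09449.
8. Y. Dinitz, S. Moran, S. Rajsbaum. Bit complexity of breaking and achieving symmetry in chains and rings. *J. ACM* 55, 2008.
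9. G.N. Frederickson, N.A. Lynch. Electing a leader in a synchronous ring. *J. ACM* 34, 1987.
10. M. Fuchs, F. Kuhn. Distributed $(\Delta+1)$-coloring in $O(\sqrt\Delta+\log^*n)$ rounds. arXiv:2610.16575.
11. W.H. Hesselink. Partial mutual exclusion for infinitely many processes. arXiv:1111.5775.
12. W.H. Hesselink. A distributed resource allocation algorithm for many processes. arXiv:1204.6170.
13. N. Linial. Locality in distributed graph algorithms. *SIAM J. Computing* 21, 1992.
14. S. Lodha, A. Kshemkalyani. A fair distributed mutual exclusion algorithm. *IEEE Trans. Parallel and Distributed Systems* 11, 2000.
15. N.A. Lynch. Upper bounds for static resource allocation in a distributed system. *J. Computer and System Sciences* 23, 1981.
16. G. Moshkovitz, A. Shapira. Ramsey theory, integer partitions and a new proof of the Erdős–Szekeres theorem. *Advances in Mathematics* 262, 2014. arXiv:1206.4001.
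17. M. Nair. On Chebyshev-type inequalities for primes. *American Mathematical Monthly* 89, 1982.
18. G. Ricart, A.K. Agrawala. An optimal algorithm for mutual exclusion in computer networks. *Comm. ACM* 24, 1981.
19. Y.-K. Tsay, R.L. Bagrodia. An algorithm with optimal failure locality for the dining philosophers problem. *WDAG*, 1994.
20. E. Upfal, A. Wigderson. How to share memory in a distributed system. *J. ACM* 34, 1987.
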